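# FLEET: SQUARE-ROOT-RATE PLANNING WITH DECOUPLED STATE–POLICY KL REGULARIZATION IN TABULAR MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decoupled distribution-correction objectives penalize policy shift with one coefficient, $\alpha$, and state shift with another, $\beta$. They are convex, but convexity does not say what they cost to solve. We study this cost for KL penalties with full-support references, in an explicitly given finite MDP with $N$ nonzero transition probabilities and horizon $H=1/(1-\gamma)$. We introduce FLEET (FLow-weighted Extragradient for Entropic Tasks), a randomized algorithm that, for all $\alpha,\beta\ge0$, finds an $\epsilon$-optimal policy in
$$\tilde O\Big(NH\sqrt{1+\beta/(\alpha+\epsilon)}\Big)$$
expected arithmetic operations. No coverage or mixing assumption is needed. Thus every objective with $\beta\le\alpha$, including joint KL regularization, costs no more than value iteration up to logarithms, and state entropy can be maximized in time $\tilde O(NH/\sqrt\epsilon)$. The dimension-free guarantees known to us are at least linear in $\beta/(\alpha+\epsilon)$. For $\gamma\ge1/2$, our number of passes is optimal up to logarithms among local algorithms. For unrestricted algorithms, a smaller power of $\beta/\alpha$ would improve on conjugate gradients for sparse ridge regression.

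## 1 INTRODUCTION

Distribution correction estimation (DICE) turns policy optimization into a convex program over occupancies (Lee et al., 2021; 2025). Its usual regularizer is a single divergence between state-action distributions, as in relative entropy policy search (REPS; Peters et al., 2010). SUNDER (Anonymous, 2027) gives the policy and the state distribution separate coefficients. It shows that the problem remains convex and that joint regularization generally cannot reproduce its solutions. Closely related two-coefficient objectives appear in Bas-Serrano et al. (2021) and Grytskyy et al. (2023).

However, the two penalties behave very differently in computation. With a policy penalty alone, soft value iteration solves the problem in $\tilde O(H)$ passes over the model. A state penalty makes the reward depend on the occupancy, so dynamic programming no longer applies. For state entropy, Hazan et al. (2019) use $\tilde O(|\mathcal S|/\epsilon^2)$ calls to a planner, and general convex-MDP reductions have rate $1/\epsilon^2$ (Zahavy et al., 2021). For the joint penalty, the accelerated dual method of Pacchiano et al. (2021) has iteration bounds polynomial in the size of the MDP. For two coefficients, Grytskyy et al. (2023) propose an iteration whose convergence is observed empirically. Mirror descent needs a number of passes linear in $\beta/(\alpha+\epsilon)$, as we recall in Section 2.

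Can momentum replace this ratio by its square root? General theory does not provide this. Entropy is smooth only relative to another entropy, and relative smoothness does not permit acceleration in general (Dragomir et al., 2022). Existing accelerated entropic methods have rates involving gain factors or instance-dependent curvature constants (Hanzely et al., 2021; Podlipnova et al., 2026). The Bellman-flow constraints add a second difficulty, since the usual error bounds for linear constraints depend on the dimension.

We show that the square root is attainable, with linear dependence on the horizon. The main structural fact is that the duality gap of the decoupled problem grows quadratically, in a distance weighted by the probability flow through each state. The growth constant depends only on $H$ and logarithmic factors. This reduces the MDP to $\tilde O(H)$ problems without flow constraints, and we solve each in $\tilde O(\sqrt{1+\beta/(\alpha+\epsilon)})$ passes. The algorithm is assembled from mirror prox (Nemirovski, 2004; Cohen et al., 2021), a coupled regularizer modeled on that of Sherman (2017), restarts (Applegate et al., 2023), and accelerated coordinate descent (Fercoq & Richtárik, 2015).

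We then examine optimality in two ways. First, a near-optimal action can depend on rewards $\Omega(H\sqrt{\beta/(\alpha+\epsilon)})$ steps away, far beyond the discount horizon. This gives a matching lower bound for algorithms that pass information along transitions. Second, sparse ridge regression with condition number of order $\beta/\alpha$ reduces to the decoupled problem.

## 2 PRELIMINARIES

**Problem Setup and Notation.** The MDP $(\mathcal S,\mathcal A,P,r,d_0,\gamma)$ is finite and given explicitly. Let $n=|\mathcal S||\mathcal A|$, let $H=1/(1-\gamma)$, and let $N\ge n$ be the number of nonzero entries of $P$. We count real arithmetic operations, including $\exp$ and $\log$. A *pass* is $O(N)$ operations. The letter $C$ denotes absolute constants that may change between occurrences.

For $x\in\mathbb R_+^{\mathcal S\times\mathcal A}$, define the outflow and inflow
$$\hat x(s)=\sum_a x(s,a),\qquad \check x(s')=(1-\gamma)d_0(s')+\gamma\sum_{s,a}x(s,a)P(s'\mid s,a).$$
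Write $e(x)=\check x-\hat x$, $m(x)=\hat x+\check x$, and $\pi_x=x/\hat x$. The normalized occupancies $d^\pi$ are exactly the $x\ge 0$ with $e(x)=0$. Operations on vectors are coordinatewise, and a function of $s$ is also viewed as a function of $(s,a)$.

**Decoupled Objective.** Given a policy $\pi_{\mathcal B}>0$, a state distribution $q>0$, and $\alpha,\beta\ge0$, we maximize
$$J(\pi)=\langle r,d^\pi\rangle-\alpha\,\mathbb E_{s\sim\hat d^\pi}D_{\rm KL}\big(\pi(\cdot|s)\,\|\,\pi_{\mathcal B}(\cdot|s)\big)-\beta D_{\rm KL}(\hat d^\pi\|q).\tag{1}$$
Put $\operatorname{ent}(v)=\sum_i v_i\log v_i$ and $c=-r-\alpha\log\pi_{\mathcal B}-\beta\log q$. Then $J(\pi)=-F(d^\pi)$, where
$$F(x)=\langle c,x\rangle+\alpha\big[\operatorname{ent}(x)-\operatorname{ent}(\hat x)\big]+\beta\operatorname{ent}(\hat x).$$
The bracket is a perspective function, so $F$ is convex on the whole orthant.

**Divergences.** Let $D_f$ denote the Bregman divergence of a function $f$. For nonnegative vectors, set
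$$\operatorname{kl}(u,v)=\sum_i\Big(u_i\log\frac{u_i}{v_i}-u_i+v_i\Big),\qquad \mathsf h^2(u,v)=\sum_i(\sqrt{u_i}-\sqrt{v_i})^2 .$$
We use three elementary facts.

- **(D1)** $\mathsf h^2\le\operatorname{kl}$. If $|\log(u/v)|\le L$ with $L\ge1$, then $\operatorname{kl}(u,v)\le CL\,\mathsf h^2(u,v)$ and $\langle v,\log^2(u/v)\rangle\le CL^2\mathsf h^2(u,v)$.
- **(D2)** For $\Delta\in\{\operatorname{kl},\mathsf h^2\}$, joint convexity and homogeneity give $\Delta(\hat x,\hat y)\le\Delta(x,y)$ and $\Delta(\check x,\check y)\le\gamma\Delta(x,y)$.
- **(D3)** For scalars, $v\le2u+2(\sqrt u-\sqrt v)^2$ and $|u-v|\le2\sqrt u\,|\sqrt u-\sqrt v|+(\sqrt u-\sqrt v)^2$.

**Mirror-Descent Baseline.** By (D2) and the KL chain rule, on occupancies the state entropy is $(H-1)$-smooth relative to the conditional entropy. A mirror step in the latter geometry is a soft MDP (Neu et al., 2017). Relative-smoothness theory (Lu et al., 2018) therefore gives $\tilde O\big(H+H^2\beta/(\alpha+\epsilon)\big)$ passes.

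## 3 ACCELERATING DECOUPLED OPTIMIZATION

In this section, we state the main theorem, prove the growth property behind it, and derive the algorithm.

### 3.1 HOW MUCH DOES STATE REGULARIZATION COST?

Fix an accuracy $\epsilon>0$ and a failure probability $\delta\in(0,1)$. Let $R$ be a given bound with
$$R\ge\max\{3,\ n,\ H,\ 1/\delta,\ (\alpha+\beta+\|c\|_\infty)/\epsilon\}.$$
The notation $\tilde O$ hides powers of $\log R$.

**Theorem 1 (Square-root rate).** *For every instance of Eq. 1, with probability at least $1-\delta$, FLEET returns a stationary policy $\hat\pi$ with $J(\hat\pi)\ge\max_\pi J(\pi)-\epsilon$. Its expected number of operations is*
$$\tilde O\left(NH\sqrt{1+\frac{\beta}{\alpha+\epsilon}}\right).$$

For $\alpha>0$, the dependence on $1/\epsilon$ is therefore polylogarithmic. The proof occupies Sections 3.2–3.5 and Appendix A.

### 3.2 A BOUNDED SADDLE-POINT FORMULATION

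Let $\sigma=R^{-C_0}$ for a large absolute constant $C_0$, and put $L=3\log(1/\sigma)$. We call a quantity *negligible* if it is at most $R^C\sigma^{1/C}$, with $C$ independent of $C_0$. Roots of negligible quantities, and their products with fixed powers of $R$ and $L$, are negligible.

We prepare the instance in four steps.

1. Increase $\alpha$ by $\epsilon/(2\log(2|\mathcal A|))$, keeping $c$ fixed. On occupancies, this changes $F$ by an amount in $[-\epsilon/2,0]$. It now suffices to reach accuracy $\epsilon/2$.
2. Divide $F$ and $\epsilon$ by $\beta+\alpha/H$, and put $\tau=\min\{1,\alpha\}$. We then have
$$\beta+\alpha/H=1,\qquad\alpha\le H\tau,\qquad 1/\tau\le1+\beta/\alpha,\tag{2}$$
and $\|c\|_\infty,1/\epsilon,1/\tau\le R^C$.
3. Replace $d_0$ by $(1-\sigma)d_0+\sigma\,\mathrm{Unif}(\mathcal S)$. Each policy's occupancy moves by at most $2\sigma$ in $\ell_1$, and now $\check x\ge\sigma^2$ for all $x\ge0$.
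4. For a cost $g$, let $V_g$ be the fixed point of the $\gamma$-contraction $V\mapsto-\alpha\log\sum_a e^{-(g+\gamma PV)/\alpha}$. Compute $V^\circ$ with $\|V^\circ-V_c\|_\infty\le1$ in $O(HL)$ passes, and replace $c$ by $c+\gamma PV^\circ-V^\circ$. This adds a constant to $F$ on occupancies and makes $\|V_c\|_\infty\le1$.

Both before and after step 4, $|F(x)-F(y)|\le R^C\|x-y\|_1^{1/2}$ on $[0,2]^n$.

Let $x^*$ minimize $F$ over occupancies, and write $F^*=F(x^*)$. Define
$$\mathcal L(x,V)=F(x)+\langle V,e(x)\rangle,\qquad \Lambda=4HL,\qquad X=[\sigma,2]^n,\qquad Z=X\times[-\Lambda,\Lambda]^{\mathcal S}.$$
For $x\in X$, the vectors $\hat x,\check x,\hat x^*$ have entries in $[\sigma^2,1/\sigma]$. Their log-ratios are therefore at most $L$ in absolute value.

**Lemma 1 (Optimal multiplier).** *We have $x^*>0$, and there is $V^*$ with $\|V^*\|_\infty\le3HL$ such that, for every $x\ge0$,*
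$$\mathcal L(x,V^*)=F^*+\alpha\,\mathcal K(x)+\beta\operatorname{kl}(\hat x,\hat x^*),\tag{3}$$
*where $\mathcal K(x)=\sum_s\hat x(s)D_{\rm KL}(\pi_x(\cdot|s)\|\pi_{x^*}(\cdot|s))$.*

*Proof.* Put $g=c+\beta(1+\log\hat x^*)$ and $V^*=V_g$. Contraction gives $\|V^*\|_\infty\le1+H\beta(1+L)\le3HL$. The function $\pi^*=e^{-(g+\gamma PV^*-V^*)/\alpha}$ is a positive policy. Substituting its definition gives, for all $x\ge0$,
$$\langle g,x\rangle+\alpha[\operatorname{ent}(x)-\operatorname{ent}(\hat x)]+\langle V^*,e(x)\rangle=(1-\gamma)\langle d_0,V^*\rangle+\alpha\sum_s\hat x(s)D_{\rm KL}(\pi_x\|\pi^*).$$
Since $\hat x^*>0$, the state entropy is differentiable at $x^*$. Hence $x^*$ also minimizes the objective with that term linearized, which on occupancies is the left side up to a constant. The identity then forces $\pi_{x^*}=\pi^*$. Adding back the Bregman remainder $\beta\operatorname{kl}(\hat x,\hat x^*)$ and evaluating the constant at $x^*$ gives Eq. 3. ∎

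### 3.3 HIDDEN QUADRATIC GROWTH

For $z=(x,V)$ and $z'=(x',V')$, define
$$\mathcal D(x,x')=\mathsf h^2(\hat x,\hat x')+\mathsf h^2(\check x,\check x')+\tau\,\mathsf h^2(x,x'),$$
$$\mathcal E(z,z')=\Lambda\,\mathcal D(x,x')+\Lambda^{-1}\langle m(x),(V-V')^2\rangle .$$
An error in the value of a state is thus weighted by the flow through that state. The function $\sqrt{\mathcal D}$ is a metric.

For $\|W\|_\infty\le2\Lambda$, fact (D3) and the inequality $2ab\le4\Lambda a^2+b^2/(4\Lambda)$ give
$$\langle m(y),W^2\rangle\le2\langle m(x),W^2\rangle+8\Lambda^2\mathcal D(x,y),\tag{4}$$
$$\big\langle|W|,\ |\hat x-\hat y|+|\check x-\check y|\big\rangle\le\frac{1}{4\Lambda}\langle m(x),W^2\rangle+6\Lambda\,\mathcal D(x,y).\tag{5}$$
By Eq. 4, whenever all value components lie in $[-\Lambda,\Lambda]$,
$$\mathcal E(z,z')\le9\,\mathcal E(z',z),\qquad \mathcal E(z,z'')\le C\big[\mathcal E(z',z)+\mathcal E(z',z'')\big].\tag{6}$$

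Write $z^*=(x^*,V^*)$. The next result shows that a point far from $z^*$ has a large duality gap, and that the gap is witnessed by a point not much farther from $z^*$.

**Proposition 1 (Hidden quadratic growth).** *For every $z=(x,V)\in Z$ there is $u=(x_u,V_u)\in Z$ such that, up to negligible additive terms,*
$$\mathcal L(x,V_u)-\mathcal L(x_u,V)\ge\frac{\mathcal E(z^*,z)}{8\Lambda},\qquad\mathcal E(z^*,u)\le C\,\mathcal E(z^*,z).$$

*Proof.* We first expose the error in $x$. Define
$$V_u=V^*+\frac\beta2\log\frac{\check x}{\hat x^*}-\frac\alpha2\log\frac{\hat x}{\hat x^*}.$$
By Eq. 2, $\|V_u\|_\infty\le3HL+HL=\Lambda$. Let
$$A_1=\operatorname{kl}(\hat x,\hat x^*),\qquad A_2=\operatorname{kl}(\check x,\hat x^*),\qquad A_3=\operatorname{kl}(x,x^*)=A_1+\mathcal K(x).$$
Since $\check x^*=\hat x^*$, fact (D2) gives $A_2\le\gamma A_3$. Convexity of $\operatorname{kl}(\cdot,\hat x^*)$ gives
$$\big\langle\log(\hat x/\hat x^*),e(x)\big\rangle\le A_2-A_1\le\big\langle\log(\check x/\hat x^*),e(x)\big\rangle .$$
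Combining this with Eq. 3,
$$\begin{aligned}\mathcal L(x,V_u)-F^*&\ge\alpha\mathcal K(x)+\beta A_1+\tfrac{\beta-\alpha}2(A_2-A_1)\\&=\tfrac\beta2(A_1+A_2)+\tfrac\alpha2\mathcal K(x)+\tfrac\alpha2(A_3-A_2)\\&\ge\tfrac14(A_1+A_2)+\tfrac\alpha2\mathcal K(x).\end{aligned}$$
The last step uses $A_3-A_2\ge A_3/H\ge(A_1+A_2)/(2H)$ and $\beta+\alpha/H=1$. Moreover $\tau A_3\le A_1+\alpha\mathcal K(x)$, so (D1) yields
$$\mathcal L(x,V_u)-F^*\ge\tfrac18(A_1+A_2+\tau A_3)\ge\tfrac18\mathcal D(x^*,x).\tag{7}$$

We next expose the error in $V$. Put $W=V-V^*$, $\|W\|_*^2=\langle\hat x^*,W^2\rangle$, and $t=1/(4\Lambda)$. Define
$$x'(s,a)=x^*(s,a)\,\big(1+tW(s)\big).$$
Then $x^*/2\le x'\le3x^*/2$. The policy is unchanged, so $\mathcal K(x')=0$, and $\operatorname{kl}(\hat x',\hat x^*)\le t^2\|W\|_*^2$.

The flow equation gives $\gamma\langle x^*,P(W^2)\rangle\le\|W\|_*^2$. Hence
$$\langle W,e(x')\rangle=t\,\langle x^*,W(\gamma PW-W)\rangle\le t\Big(\frac\gamma2+\frac12-1\Big)\|W\|_*^2=-\frac{t}{2H}\|W\|_*^2 .$$
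Since $\beta\le1$ and $t\le1/(4H)$, Eq. 3 now gives
$$F^*-\mathcal L(x',V)\ge\Big(\frac t{2H}-\beta t^2\Big)\|W\|_*^2\ge\frac{\|W\|_*^2}{16H\Lambda}\ge\frac{\|W\|_*^2}{4\Lambda^2}.\tag{8}$$
Because $m(x^*)=2\hat x^*$, we have $\mathcal E(z^*,z)=\Lambda\mathcal D(x^*,x)+2\|W\|_*^2/\Lambda$. Adding Eqs. 7 and 8 proves the first claim for the point $(x',V_u)$.

For the second claim, (D2) gives $\mathcal D(x^*,x')\le3\mathsf h^2(x^*,x')\le3t^2\|W\|_*^2$. Fact (D1) gives $\|V_u-V^*\|_*^2\le CH^2L^2\mathcal D(x^*,x)\le C\Lambda^2\mathcal D(x^*,x)$. Together they imply $\mathcal E(z^*,(x',V_u))\le C\mathcal E(z^*,z)$.

Finally, take $x_u=x'+\sigma\mathbf 1\in X$. This changes $\mathcal L(\cdot,V)$ negligibly, and $\mathcal D(x',x_u)\le3n\sigma$. ∎

Two ingredients of this proof have precedents in policy evaluation. The estimate on $\langle W,e(x')\rangle$ is the on-policy stability of temporal differences (Tsitsiklis & Van Roy, 1997). The KL contraction of the flow map is used by van der Laan & Kallus (2026).

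### 3.4 FLEET-BASED OPTIMIZATION

We now need a mirror map whose Bregman divergence is comparable to $\mathcal E$. Define
$$\omega(x)=\operatorname{ent}(\hat x)+\operatorname{ent}(\check x)+\tau\operatorname{ent}(x),\qquad \Phi(x,V)=13\Lambda\,\omega(x)+\Lambda^{-1}\langle m(x),V^2\rangle .$$
The coupling term is Sherman's (2017). Here the full weight of the entropy is placed on the two state flows, while state-action pairs receive only the weight $\tau$. This matches what Eq. 7 controls.

Let $\mathcal G(x,V)=(\gamma PV-V,\,-e(x))$ be the saddle operator of $\langle V,e(x)\rangle$, and put $\Gamma=108$.

**Lemma 2 (Mirror geometry).** *For all $z,z',w\in Z$,*
$$\tfrac12\mathcal E(z',z)\le D_\Phi(z',z)\le CL\,\mathcal E(z',z),$$
$$\langle\mathcal G(w)-\mathcal G(z),\,w-z'\rangle\le\Gamma\big[D_\Phi(w,z)+D_\Phi(z',w)\big].$$

*Proof.* With $W=V'-V$, direct expansion gives
$$D_\Phi(z',z)=13\Lambda D_\omega(x',x)+\Lambda^{-1}\langle m(x'),W^2\rangle+2\Lambda^{-1}\langle m(x')-m(x),VW\rangle .$$
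By Eq. 5 and $|V|\le\Lambda$, the last term is at most $\frac1{2\Lambda}\langle m(x'),W^2\rangle+12\Lambda\mathcal D(x',x)$ in absolute value. By (D1), $\mathcal D\le D_\omega\le CL\mathcal D$ on $X$. This proves the first claim.

Write $w=(x_w,V_w)$. The inner product in the second claim equals
$$\langle V_w-V,\ e(x_w)-e(x')\rangle-\langle V_w-V',\ e(x_w)-e(x)\rangle .$$
Applying Eq. 5 to each term bounds it by $6[\mathcal E(w,z)+\mathcal E(w,z')]$. Eq. 6 and the first claim finish the proof. ∎

For a center $z_k\in Z$ and a vector $g$, consider
$$\Theta(z)=\langle g,z\rangle+F(x)+\Gamma D_\Phi(z,z_k),\qquad z=(x,V).$$
Let $\operatorname{Prox}(z_k;g)$ denote any $z^+\in Z$ with $\langle\nabla\Theta(z^+),z^+-u\rangle\le\sigma$ for all $u\in Z$. This subproblem has no flow constraints.

**Proposition 2 (Cost of a proximal step).** *For $z_k,w\in Z$, a point $\operatorname{Prox}(z_k;\mathcal G(w))$ can be found with probability at least $1-\sigma$ in expected time $O\big(NL^2(\tau^{-1/2}+L)\big)$.*

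The proof is in Appendix A. We can now state the algorithm.

> **FLEET.** Prepare the instance as in Section 3.2 and pick any $z\in Z$. Repeat the following round $O(L)$ times.
>
> 1. Set $z_0=z$.
> 2. For $k=0,\dots,K-1$, where $K=\lceil C_1\Lambda L\rceil$ for a large absolute constant $C_1$, compute
> $$w_k=\operatorname{Prox}(z_k;\mathcal G(z_k)),\qquad z_{k+1}=\operatorname{Prox}(z_k;\mathcal G(w_k)).$$
> 3. Set $z=\bar z:=K^{-1}\sum_kw_k$.
>
> Return $\pi_x$ for the final $z=(x,V)$.

**Proposition 3 (Contraction).** *If all proximal steps of a round succeed, then $\mathcal E(z^*,\bar z)\le\frac12\mathcal E(z^*,z_0)$ up to a negligible additive term.*

*Proof.* Convexity of $F$ and the three-point identity show that $z^+=\operatorname{Prox}(z_k;g)$ satisfies, for all $u\in Z$,
$$\langle g,z^+-u\rangle+F(x^+)-F(x_u)\le\Gamma\big[D_\Phi(u,z_k)-D_\Phi(u,z^+)-D_\Phi(z^+,z_k)\big]+\sigma .$$
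Apply this to $z_{k+1}$ with comparator $u$, and to $w_k$ with comparator $z_{k+1}$. Adding the two inequalities and using Lemma 2 gives
$$\langle\mathcal G(w_k),w_k-u\rangle+F(x_{w_k})-F(x_u)\le\Gamma\big[D_\Phi(u,z_k)-D_\Phi(u,z_{k+1})\big]+2\sigma .$$
The left side equals $\mathcal L(x_{w_k},V_u)-\mathcal L(x_u,V_{w_k})$, which is convex in $w_k$. Averaging over $k$ yields
$$\mathcal L(\bar x,V_u)-\mathcal L(x_u,\bar V)\le\frac{\Gamma}{K}D_\Phi(u,z_0)+2\sigma\qquad\text{for all }u\in Z .$$
Choose $u$ by applying Proposition 1 to $\bar z$. Lemma 2 and Eq. 6 then give, up to negligible terms,
$$\frac{\mathcal E(z^*,\bar z)}{8\Lambda}\le\frac{CL}{K}\big[\mathcal E(z^*,\bar z)+\mathcal E(z^*,z_0)\big].$$
Taking $C_1\ge24C$ and rearranging proves the claim. ∎

### 3.5 POLICY EXTRACTION

*Proof of Theorem 1.* The algorithm makes $O(HL^3)$ proximal steps, so the probability that any fails is negligible. Suppose none fails. Initially $\mathcal E(z^*,z)\le R^CL$. By Proposition 3, it is negligible after $O(L)$ rounds. Since $1/\tau\le R^C$, the quantities $\mathsf h^2(x,x^*)$ and $\|x-x^*\|_1$ are negligible as well.

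The final $x$ need not satisfy the flow constraints. However, for $\pi=\pi_x$ with state transition matrix $P_\pi$,
$$\hat d^{\pi}-\hat x=(I-\gamma P_\pi^\top)^{-1}e(x).$$
Therefore $\|d^\pi-x\|_1\le H\|e(x)\|_1\le2H\|x-x^*\|_1$, and $d^\pi$ is negligibly far from $x^*$.

Undoing steps 4 and 3 and using the Hölder bound on $F$, we find that $\pi$ has negligible suboptimality for the objective of step 2. For $C_0$ large enough, this suboptimality is at most $\epsilon/2$ and the failure probability is at most $\delta$. Step 1 costs the remaining $\epsilon/2$.

By Proposition 2, the expected time is $O\big(NHL^5(\tau^{-1/2}+L)\big)$. By Eq. 2 and step 1, $1/\tau\le CL\,(1+\beta/(\alpha+\epsilon))$ in terms of the original parameters. ∎

### 3.6 FLEET INSTANTIATIONS

Table 1 specializes Theorem 1 to the state-level SUNDER objectives, with KL divergences and positive references. In the offline setting, $P$ can be an empirical model estimated from the buffer. The guarantee then concerns the objective in that model.

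**Table 1:** Passes over the model, up to logarithmic factors. The last two rows assume $\alpha+\epsilon\le1$.

| Objective | Parameters | Mirror descent | FLEET |
|---|---|---|---|
| Opt-, SMO-, Demo-SUNDER | any $\alpha,\beta$ | $H+H^2\beta/(\alpha+\epsilon)$ | $H\sqrt{1+\beta/(\alpha+\epsilon)}$ |
| Joint KL (OptiDICE, one REPS step) | $\alpha=\beta\ge\epsilon$ | $H^2$ | $H$ |
| Ent-, SAFE-SUNDER | $r=0$, $\beta=1$ | $H^2/(\alpha+\epsilon)$ | $H/\sqrt{\alpha+\epsilon}$ |
| Pure state entropy | $r=0$, $\beta=1$, $\alpha=0$ | $H^2/\epsilon$ | $H/\sqrt\epsilon$ |

## 4 LOWER BOUNDS

We first ask how far reward information must travel through the MDP. We then consider algorithms that are not restricted in how they move information.

### 4.1 STATE REGULARIZATION LENGTHENS THE PLANNING HORIZON

Fix all problem data except the reward, and measure distance in the undirected transition graph. An algorithm has *radius $k$* if, for at least 90% of its random seeds, its output at every state $s$ is a function of the rewards within distance $k$ of $s$. It may use all other data freely.

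A method that runs $K$ synchronous Bellman backups or occupancy updates has radius $O(K)$. On the bounded-degree models below, the radius of FLEET with a fixed $R$ is also of the order of its pass bound. Indeed, its only asynchronous part consists of phases of $3nT$ uniformly random local updates, where $T\ge L$ (Appendix A). Such a phase contains a chain of $k$ successively adjacent updates with probability at most $n\binom{3nT}{k}(C/n)^k$. This is below $\sigma$ once $k$ is a large constant multiple of $T$.

**Theorem 2 (Planning radius).** *Let $\gamma\ge1/2$, $\alpha,\beta\ge0$, and $\epsilon>0$. There are a deterministic two-action model, with uniform $q$ and $\pi_{\mathcal B}$, and two reward functions with the following property. Any radius-$k$ algorithm that is $\epsilon$-optimal with probability at least $2/3$ for each reward satisfies*
$$k\ge C^{-1}H\sqrt{1+\beta/(\alpha+\epsilon)} .$$

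*Proof.* By a union bound, some seed has the radius property and succeeds for both rewards. We fix that seed. Put $\varrho=\sqrt{(\alpha+\epsilon)/\beta}$, with $\varrho=\infty$ if $\beta=0$, and let $\varrho_0$ be a small absolute constant.

Suppose first that $\varrho\le\varrho_0$. Let $\eta=24\varrho\le1/2$ and $\ell=\lfloor H/(12\eta)\rfloor$. The states form a cycle of length $6\ell$, the actions are *stay* and *advance*, and $d_0=q$ is uniform. Let $U$ be an arc of $3\ell$ states.

The first reward is zero. The second is $\beta\log\frac{1+\eta}{1-\eta}$ on $U$ and zero elsewhere. Up to constants, the two objectives are $-\beta D_{\rm KL}(\hat d\|p_i)$, $i=0,1$, minus a policy penalty in $[0,\alpha]$. Here $p_0=q$, while $p_1=(1+\eta)q$ on $U$ and $p_1=(1-\eta)q$ off $U$.

Both targets are attainable. Always staying attains $p_0$. For $p_1$, the mass $j(s)$ that advances from $s$ must satisfy
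$$j(s)-j(s-1)=\frac{q(s)-p_1(s)}{\gamma H}.$$
This has a solution with $0\le j\le3\ell\eta q/(\gamma H)\le q/2\le p_1$. Advancing with probability $j/p_1$ therefore attains $p_1$.

Consequently, the state occupancies $\hat d_i$ of the two output policies satisfy $\beta D_{\rm KL}(\hat d_i\|p_i)\le\alpha+\epsilon$. By Pinsker's inequality, each is within total variation $\varrho$ of its target. Let $I$ be the middle third of the complement of $U$. Since $p_0(I)-p_1(I)=\eta/6=4\varrho$,
$$\hat d_0(I)-\hat d_1(I)\ge2\varrho .$$

Put $t=\lfloor\ell/2\rfloor$, which is at least $H/(600\varrho)$ for small $\varrho_0$. The set $I$ is at distance $\ell+1$ from $U$. If $k\le t$, the two output policies therefore agree within distance $t$ of $I$. They then visit $I$ with equal probability at every time up to $t$, so
$$|\hat d_0(I)-\hat d_1(I)|\le\gamma^t\le e^{-1/(600\varrho)}<2\varrho .$$
This is a contradiction. Hence $k>H/(600\varrho)$.

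Suppose now that $\varrho>\varrho_0$, so that it suffices to show $k\ge H$. The two actions at the initial state enter two directed paths of $\lceil H\rceil$ states, each ending in an absorbing state. Each reward function pays $r_0$ at one of these two ends and zero elsewhere.

If $k<H$, the initial action distribution is the same for both rewards. For one of them, the policy takes the wrong path with probability at least $1/2$. It loses reward at least $r_0\gamma^{\lceil H\rceil}/2\ge r_0/16$. The two penalties together lie in $[0,\alpha+\beta\log|\mathcal S|]$. Choosing $r_0>16(\epsilon+\alpha+\beta\log|\mathcal S|)$ gives a contradiction. ∎

### 4.2 BEYOND LOCAL ALGORITHMS

Let $B\in\mathbb R^{\ell\times\ell}$ have absolute row and column sums at most one. Let $\|b\|_2\le1$ and $\kappa\ge1$, and consider
$$(I+\kappa B^\top B)\,v^*=b.\tag{9}$$
Conjugate gradients solves this system in $\tilde O((\operatorname{nnz}(B)+\ell)\sqrt\kappa)$ operations. We know of no nearly linear-time method with a smaller power of $\kappa$ for all such systems.

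**Theorem 3 (Reduction from ridge regression).** *Suppose Eq. 1, with $\gamma=1/2$, two actions, and $\beta\ge\alpha>0$, can be solved in time $\tilde O(N(\beta/\alpha)^\theta)$. Then Eq. 9 can be solved to Euclidean error $\xi\in(0,1)$ in time $(\operatorname{nnz}(B)+\ell)\,\kappa^\theta\operatorname{polylog}(\ell\kappa/\xi)$.*

*Proof.* Use start states $j\in[\ell]$, absorbing states $(i,\pm)$ for $i\in[\ell]$, and an absorbing sink. At $j$, action $a\in\{\pm1\}$ earns $t\,a\,b_j$, where $t\in(0,1)$ is chosen below. It moves to $(i,\pm)$ with probability $(|B_{ij}|\pm aB_{ij})/2$, and otherwise to the sink. All other rewards are zero. Set
$$d_0(j)=\frac1{4\ell},\qquad d_0(i,\pm)=\frac1{4\ell}\Big(1-\frac14\sum_j|B_{ij}|\Big),$$
with the remaining mass on the sink. Let $\pi_{\mathcal B}$ be uniform, let $q$ be its state occupancy, and take $\alpha=1$ and $\beta=4\kappa$.

Write $\pi(a|j)=(1+av_j)/2$. Then $\hat d(j)=1/(8\ell)$ and $\hat d(i,\pm)=(1\pm(Bv)_i/4)/(4\ell)$, and the mass of the sink does not depend on $v$. Define $\phi(u)=\frac12[(1+u)\log(1+u)+(1-u)\log(1-u)]$. We obtain
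$$8\ell\,J(\pi)\le t\langle b,v\rangle-\sum_j\phi(v_j)-16\kappa\sum_i\phi\big((Bv)_i/4\big),$$
with equality when $\pi$ is uniform on the absorbing states.

On $[-1,1]$, we have $u^2/2\le\phi(u)\le u^2/2+u^4$. The right side is therefore at most
$$Q(v)=t\langle b,v\rangle-\tfrac12\|v\|_2^2-\tfrac\kappa2\|Bv\|_2^2 .$$
At the maximizer $tv^*$ of $Q$, it is at least $Q(tv^*)-2\kappa t^4$, because $\|v^*\|_2\le1$ and $\|B\|_2\le1$. An $\epsilon$-optimal policy thus satisfies
$$\tfrac12\|v-tv^*\|_2^2\le2\kappa t^4+8\ell\epsilon .$$
Taking $t=\xi/(4\sqrt\kappa)$ and $\epsilon=\xi^2t^2/(32\ell)$ gives $\|v/t-v^*\|_2\le\xi$. ∎

## 5 CONCLUSION

We gave an algorithm for tabular MDPs with separate KL penalties on the policy and the state distribution. It uses $\tilde O(H\sqrt{1+\beta/(\alpha+\epsilon)})$ passes. Up to logarithms, state regularization adds no cost over value iteration while $\beta\le\alpha$. Beyond that point it lengthens the distance over which rewards matter, and FLEET matches this distance.

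**Limitations and Future Work.** The results concern optimization in a given finite model, under real arithmetic. They do not address estimation error or function approximation. Other $f$-divergences and the transition-level objectives Lobs-SUNDER and LfO-SUNDER are not covered. The unconditional lower bound applies to local algorithms, and Theorem 3 is only a reduction. We have not optimized the logarithmic factors or run experiments. Whether a deterministic parallel method attains the same rate is left open.

## A DETAILED DERIVATION OF THE PROXIMAL STEP

This appendix proves Proposition 2. We first eliminate the value variable and then minimize over $x$ by coordinate steps. The iteration follows Fercoq & Richtárik (2015), and its implicit storage follows Lee & Sidford (2013). Diakonikolas et al. (2022) use nonnegativity of the data to control coordinate curvature in least squares. Here we also need a mirror map for flows that begin near zero and must grow.

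### A.1 Eliminating the Value Variable

Up to a constant, the proximal objective is
$$\Theta(x,V)=\langle g',x\rangle+\langle g'',V\rangle+F(x)+13\Gamma\Lambda\,\omega(x)+\frac\Gamma\Lambda\langle m(x),V^2\rangle ,$$
where $g',g''$ are computed in one pass and have entries of size at most $\sigma^{-C}$. Minimizing over $V$ replaces the terms containing it by $\sum_s\chi_s(m(x)(s))$, where
$$\chi_s(\mu)=\min_{|v|\le\Lambda}\big\{g''(s)\,v+\Gamma\mu v^2/\Lambda\big\}.$$
The minimizer $v$ is $-\Lambda g''(s)/(2\Gamma\mu)$ clipped to $[-\Lambda,\Lambda]$. Hence $\chi_s'=\Gamma v^2/\Lambda$ is continuous, and $-2\Gamma\Lambda/\mu\le\chi_s''\le0$ except at one point at most.

The function $\operatorname{ent}(\hat x)+\operatorname{ent}(\check x)-\operatorname{ent}(m(x))$ is convex, again by the perspective construction. The function $\Lambda\omega-F$ is convex by Eq. 2. Therefore $f(x)=\min_V\Theta(x,V)/(11\Gamma\Lambda)$ satisfies
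$$f-\omega\ \text{ and }\ 2\omega-f\ \text{ are convex on }X.\tag{10}$$

Write $(\hat x,\check x,\tau x)=Mx+\mu_0$. Here $\mu_0\ge0$, and $M\ge0$ has $O(N)$ nonzero entries and column sums at most $3$. In this notation,
$$D_\omega(x,y)=\operatorname{kl}(Mx+\mu_0,\,My+\mu_0),\qquad\mathcal D(x,y)=\mathsf h^2(Mx+\mu_0,\,My+\mu_0).$$
Let $x^\dagger$ minimize $f$ on $X$, and shift $f$ so that $f(x^\dagger)=0$. First-order optimality, Eq. 10, and (D1) give
$$f(x)\ge D_f(x,x^\dagger)\ge\mathcal D(x,x^\dagger)\qquad\text{for all }x\in X.\tag{11}$$

### A.2 One Accelerated Phase

**Lemma 3.** *Let $T=\lceil12\tau^{-1/2}+144L\rceil$. From any $x^0\in X$, one can compute a random $x^1\in X$ with $\mathbb Ef(x^1)\le\frac34f(x^0)$ in expected time $O(NTL)$.*

*Proof.* Put $\zeta=Mx^0+\mu_0$ and $\tilde f(u)=f((x^0+u)/2)$ for $u\in X$. Averaging with $x^0$ keeps every flow above half its initial value. For each coordinate $j$, define
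$$a_j(t)=\sum_i\frac{M_{ij}^2}{\zeta_i+M_{ij}t/T},\qquad t\in[\sigma,2].$$
Let $h_j$ be a continuously differentiable, piecewise quadratic function. On each interval $[2^l\sigma,2^{l+1}\sigma)$, its second derivative is the value of $a_j$ at the left endpoint. Then $a_j\le h_j''\le2a_j$. Put $h(x)=\sum_jh_j(x_j)$.

Set $\theta=1/(nT)$ and $p_0=\bar p_0=u_0=x^0$. For $k=0,\dots,K'-1$, where $K'=3nT$, compute
$$\bar p_{k+1}=(1-\theta)\bar p_k+\theta p_k,\qquad y_k=(1-1/T)\,\bar p_{k+1}+p_k/T .$$
Draw $j$ uniformly. Obtain $p_{k+1}$ from $p_k$ by changing only coordinate $j$, to
$$p_{k+1,j}=\arg\min_{t\in[\sigma,2]}\big\{t\,\partial_j\tilde f(y_k)+T^{-1}D_{h_j}(t,p_{k,j})\big\}.$$
Then set $u_{k+1}=(1-1/T)\bar p_{k+1}+p_{k+1}/T$. All these points lie in $X$, and
$$y_k=(1-\theta)u_k+\theta p_k,\qquad u_{k+1}=y_k+(p_{k+1}-p_k)/T .$$

We first bound the progress of one step. By Eq. 10, $D_{\tilde f}$ is at most the Bregman divergence of $u\mapsto2\omega((x^0+u)/2)$. The $j$-th second partial derivative of this function is at most $\sum_iM_{ij}^2/(\zeta_i+M_{ij}u_j)$.

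Parameterize the segment from $y_k$ to $u_{k+1}$ by $t$, running from $p_{k,j}$ to $p_{k+1,j}$. Its $j$-th coordinate moves at speed $1/T$ and is at least $t/T$. The second derivative in $t$ is therefore at most $h_j''(t)/T^2$. Integrating, and then using the three-point inequality for the coordinate step, gives
$$\begin{aligned}\tilde f(u_{k+1})&\le\tilde f(y_k)+T^{-1}\partial_j\tilde f(y_k)(p_{k+1,j}-p_{k,j})+T^{-2}D_{h_j}(p_{k+1,j},p_{k,j})\\&\le\tilde f(y_k)+T^{-1}\partial_j\tilde f(y_k)(x_j^\dagger-p_{k,j})+T^{-2}\big[D_h(x^\dagger,p_k)-D_h(x^\dagger,p_{k+1})\big].\end{aligned}$$
Averaged over $j$, the first two terms become $\tilde f(y_k)+\langle\nabla\tilde f(y_k),(1-\theta)u_k+\theta x^\dagger-y_k\rangle$. By convexity, this is at most $(1-\theta)\tilde f(u_k)+\theta\tilde f(x^\dagger)$. Summing over $k$ and using $\theta K'=3$,
$$\mathbb E\tilde f(u_{K'})+\theta\sum_{k<K'}\mathbb E\tilde f(u_k)\le f(x^0)+3\tilde f(x^\dagger)+T^{-2}D_h(x^\dagger,x^0).$$
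Choose $k=K'$ with probability $1/4$, and otherwise choose $k<K'$ uniformly. Return $x^1=(x^0+u_k)/2$. Since $\tilde f(x^\dagger)\le f(x^0)/2$,
$$\mathbb Ef(x^1)\le\frac58f(x^0)+\frac{D_h(x^\dagger,x^0)}{4T^2}.\tag{12}$$

We next bound $D_h(x^\dagger,x^0)$. Let $\Delta=x^\dagger-x^0$ and $\zeta^\dagger=Mx^\dagger+\mu_0$. We have
$$D_h(x^\dagger,x^0)\le2\sum_{i,j}|\Delta_j|\,\Big|\int_{x_j^0}^{x_j^\dagger}\frac{M_{ij}^2\,dt}{\zeta_i+M_{ij}t/T}\Big| .$$
There are two kinds of rows.

- If $\zeta_i^\dagger\le2\zeta_i$, then $M_{ij}(x_j^0+x_j^\dagger)\le3\zeta_i$. The $(i,j)$ term is at most $2M_{ij}^2\Delta_j^2/\zeta_i\le12M_{ij}\big(\sqrt{x_j^0}-\sqrt{x_j^\dagger}\big)^2$. These rows contribute at most $36\,\mathsf h^2(x^0,x^\dagger)\le36\,\mathcal D(x^0,x^\dagger)/\tau$.
- If $\zeta_i^\dagger>2\zeta_i$, dropping $\zeta_i$ from the denominator bounds the $(i,j)$ term by $2TL\,M_{ij}|\Delta_j|$. Moreover, $\sum_jM_{ij}|\Delta_j|\le\zeta_i+\zeta_i^\dagger\le18\big(\sqrt{\zeta_i}-\sqrt{\zeta_i^\dagger}\big)^2$. These rows contribute at most $36\,TL\,\mathcal D(x^0,x^\dagger)$.

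By Eq. 11 and the choice of $T$,
$$D_h(x^\dagger,x^0)\le36\,(1/\tau+TL)\,f(x^0)\le\tfrac12T^2f(x^0).$$
Substituting into Eq. 12 proves the contraction.

It remains to count operations. Building all the $h_j$ costs $O(NL)$, and each scalar minimization is exact in $O(L)$ operations. Store $\bar p_k=p_k+(1-\theta)^k\xi_k$, where $\xi_0=0$ and
$$\xi_{k+1}=\xi_k-(1-\theta)^{-k-1}(p_{k+1}-p_k).$$
Then $p$ and $\xi$ change in one coordinate per step. By maintaining $Mp$ and $M\xi$, we can read any entry of $y_k$ or $My_k$ in constant time. For $j=(s,a)$, the derivative $\partial_j\tilde f(y_k)$ involves only coordinate $j$ and the two flows at $s$ and its successors. A step therefore costs $O(N/n+L)$ in expectation, and there are at most $3nT$ steps. ∎

### A.3 Completing the Proximal Step

*Proof of Proposition 2.* Initially $f\le\sigma^{-C}$. After $O(L)$ phases of Lemma 3, we have $\mathbb Ef(x)\le\sigma^{11}$. By Markov's inequality, $f(x)\le\sigma^{10}$ with probability at least $1-\sigma$.

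On $X$, we have $\nabla^2\omega\preceq(3/\sigma)I$, so Eq. 10 makes $\nabla f$ Lipschitz with constant $6/\sigma$. The squared diameter of $X$ is at most $4n$. For any $y\in X$, evaluating $f\ge0$ at $x+\sigma^5(y-x)$ gives
$$\langle\nabla f(x),x-y\rangle\le(1+12n/\sigma)\,\sigma^5\le\frac{\sigma}{11\Gamma\Lambda}.$$

Let $V$ be the exact minimizer of $\Theta(x,\cdot)$ from Appendix A.1. Then $\nabla_x\Theta(x,V)=11\Gamma\Lambda\nabla f(x)$, and the optimality condition in $V$ holds exactly. Thus $(x,V)$ is a valid proximal point. The expected cost is $O(NTL^2)=O\big(NL^2(\tau^{-1/2}+L)\big)$. ∎
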